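\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sgn}{sgn}

\title[Schr\"odinger Bridges over Nonlinear Averaged Systems]{Schr\"odinger Bridges over Nonlinear Averaged Systems and the Critical Gramian Moment for Feedforward Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

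\begin{document}

\begin{abstract}
We study minimum-energy steering, between two distributions, of the average of an ensemble of nonlinear stochastic systems. The coefficients have two bounded derivatives in the state, and one control enters all members through the same channel as the noise. For linear ensembles with invertible averaged Gramians, Adu and Chen described the optimal control as a stochastic feedforward input and as an average of pinned controls. For nonlinear ensembles the Gramian is random. We prove both properties for feasible marginals whenever the inverse Gramian, weighted by the density of the bridge, has a finite moment of some order $p>1$. For an additive channel, $p=1$ suffices. The exponent is sharp: we construct an additive example in which all moments of order $p<1$ are finite and no feedforward control attains the minimum. For linear and strict-feedback ensembles with invertible Gramians, the condition holds for all feasible marginals, and the feedforward property persists under a hard Lipschitz barrier at almost every feasible level.
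\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Schr\"odinger bridge is the smallest modification of a random evolution, measured in relative entropy, that agrees with prescribed distributions at two times~\cite{Sch}. For a single diffusion it is produced by a minimum-energy state feedback~\cite{DP,CGP}. In averaged control~\cite{Zu}, the dynamics depend on an unknown parameter, the input may not depend on it, and the quantity to be steered is the average over the parameter. This average is in general not Markov.

We consider
\begin{equation}\label{eq:cost}
\textbf{Problem 1:}\qquad \min_u\ \E\left[\int_0^{t_f}\frac12|u(t)|^2dt\right]
\end{equation}
subject to
\begin{equation}\label{eq:ens}
\begin{aligned}
&dX(t,\theta)=f(t,X(t,\theta),\theta)\,dt+B(t,X(t,\theta),\theta)\big(u(t)\,dt+\sqrt\epsilon\,dW(t)\big),\\
&X(0,\theta)=x_0\sim\mu_0,\qquad x(t_f):=\int_0^1h(X(t_f,\theta),\theta)\,d\theta\sim\mu_f .
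\end{aligned}
\end{equation}
Here $X(t,\theta)\in\R^n$, $u(t)\in\R^m$, $x(t_f)\in\R^d$ and $\epsilon>0$. Throughout, $f$, $B$ and $h$ are Borel and of class $C^2$ in the state. Their values at the origin and their first and second state derivatives are uniformly bounded. The channel is called \emph{additive} if $B=B(t,\theta)$ does not depend on the state and is Lipschitz in $t$, uniformly in $\theta$.

A control is a progressive process of finite cost on any filtered probability space that carries a Brownian motion $W$ and a time-zero variable $x_0\sim\mu_0$. Problem~1 is \emph{feasible} if some control satisfies~\eqref{eq:ens}. A control is \emph{(stochastic) feedforward} if it is adapted to the completed filtration of $(x_0,W)$. We say that the problem has a \emph{unique feedforward solution} if every such space carries exactly one optimal control, up to null sets, and this control is feedforward.

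Along the passive ensemble ($u=0$), let $J(t,s,\theta)$ be the Jacobian of the flow of member $\theta$ from time $s$ to time $t$. Put
\begin{gather}
\Phi(t_f,s)=\int_0^1\nabla h(X(t_f,\theta),\theta)\,J(t_f,s,\theta)\,B(s,X(s,\theta),\theta)\,d\theta,\notag\\
G_{t_f,t}=\int_t^{t_f}\Phi(t_f,s)\Phi(t_f,s)^\T ds,\qquad \Gamma_t=\tr G_{t_f,t}^{-1},\label{eq:gram}
\end{gather}
with $\Gamma_t=\infty$ when the \emph{averaged Gramian} $G_{t_f,t}$ is singular.

Adu and Chen~\cite{AC24} introduced Problem~1 for the linear ensemble $f=A(\theta)X$, $B=B(\theta)$, $h=X$, whose Gramian is deterministic. Their main theorem~\cite[Theorem~4.1]{AC24} assumes that $G_{t_f,t}$ is invertible for all $t<t_f$. It expresses the optimal control as a posterior average of pinned controls, and they conclude that this control is feedforward. The related papers~\cite{AC23,AC25} also treat linear ensembles, and nonlinear dynamics and barriers are left as future work in~\cite{AC24}. Recent work on nonlinear density steering, such as~\cite{BECH}, concerns a single Markov system.

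The difficulty in the nonlinear case is the feedforward property. For a linear ensemble, the past affects $x(t_f)$ through one vector of $\R^d$. For a nonlinear ensemble it acts through the whole profile $\theta\mapsto X(t,\theta)$. The optimal input then solves a path-dependent equation whose drift is built from a merely measurable potential, and path-dependent equations can fail to have strong solutions~\cite{Ts}.

Let $L$ be the density of the bridge with respect to the passive law. Our results for feasible marginals are the following.
\begin{enumerate}
\item \emph{If $L\Gamma_t$ has a finite moment of order $p>1$ for every $t<t_f$, then Problem~1 has a unique feedforward solution, and it is the posterior average of the pinned controls.} For an additive channel $p=1$ suffices, so it is enough that the inverse Gramian be integrable under the bridge (Theorem~\ref{thm:main}).
\item \emph{The exponent $1$ cannot be lowered}, even with an additive channel, $h=X$ and $\frac12\le L\le\frac32$ (Theorem~\ref{thm:sharp}). In particular, invertibility of the Gramians is not enough for nonlinear ensembles.
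\item For an additive channel with bounded inverse Gramians, there is still a unique feedforward solution under a hard Lipschitz barrier, at almost every feasible level (Theorem~\ref{thm:barrier}).
\end{enumerate}
The inverse Gramians are bounded for the ensembles of~\cite{AC24}, and for nonlinear strict-feedback ensembles whose mean input gain has full row rank. For both classes we also determine exactly which marginals with finite second moments are feasible (Proposition~\ref{prop:feas}). In the linear case our formula corrects the one displayed in~\cite{AC24} (Remark~\ref{rem:linear}).

Several ingredients are known. The passage from energy to entropy is due to F\"ollmer~\cite{Fo}; see also~\cite{Le}. Baudoin~\cite{Ba} prescribed the law of a general Wiener functional and, under hypotheses on its conditional laws, wrote the drift of a weak solution as an average of pinned drifts. Malliavin formulas for conditioned drifts appear in~\cite{Ba,IPW,PBD}. \"Ust\"unel~\cite{U09} characterized the invertibility of adapted shifts by the equality of energy and entropy. Sufficient conditions for strong solvability include exponential moments of the derivative of the drift~\cite{UZ}, semiconvexity of $-\log L$~\cite{U14}, and the independent-signal structure of filtering~\cite{AM}. None of these is available for a general Schr\"odinger potential. We use instead a criterion that needs only one integrable derivative of the conditional densities. Its proof interpolates between two drifts, a device also used in~\cite{UZ}. Our counterexample realizes the mechanism of Tsirelson~\cite{Ts} inside an ensemble with Lipschitz coefficients.

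The paper is organized as follows. Section~\ref{sec:path} moves the problem to path space and proves the criterion. Section~\ref{sec:dirac} constructs the pinned controls. Section~\ref{sec:general} contains the main theorem and its version with a barrier. Examples are given in Section~\ref{sec:ex} and the counterexample in Section~\ref{sec:sharp}. Section~\ref{sec:concl} lists open questions.

\section{Path Space Representation of the Optimal Control}\label{sec:path}

Let $\bR$ be Wiener measure on the continuous paths $\omega:[0,t_f]\to\R^m$ starting at $0$, with its usual filtration $(\cF_t)$. For $\Lambda\in L^1(\bR)$, let $\Lambda_t$ be the continuous version of $\E_\bR[\Lambda|\cF_t]$. Put $H=L^2([0,t_f];\R^m)$, with norm $|\cdot|$. We use the Malliavin derivative $D$, the divergence $\delta$ and the spaces $\DD^{k,q}$ as in~\cite{Nu}. In particular, $\DD^{1,1}$ is the closure of the smooth cylindrical functionals in the norm $\E_\bR|\Lambda|+\E_\bR|D\Lambda|$. Replacing $(B,u)$ by $(\sqrt\epsilon B,u/\sqrt\epsilon)$, we take $\epsilon=1$ in all proofs.

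Let $F(x_0,\omega)$ be the value of $x(t_f)$ for the passive ensemble driven by $\omega$. The standard estimates for stochastic equations~\cite[Section~2.2]{Nu}, up to order two, are uniform in $\theta$. Integrating them in $\theta$ gives
\begin{equation}\label{eq:reg}
F(x_0,\cdot)\in\bigcap_{q<\infty}\DD^{2,q},\qquad D_sF=\sqrt\epsilon\,\Phi(t_f,s).
\end{equation}
For an additive channel, $\int_0^tB\,d\omega=B(t,\theta)\omega(t)-\int_0^t\partial_sB\,\omega\,ds$, so each member solves an ordinary integral equation. Gronwall's inequality then shows, uniformly in $(x_0,\omega)$, that $X(t,\theta)$ is Lipschitz in $\omega$ for the uniform norm, that $\Phi(t_f,\cdot)$ is bounded and Lipschitz, and that
\begin{equation}\label{eq:add}
|F|\le C(1+|x_0|+\|\omega\|_\infty),\qquad
|D^2F(\kappa,\kappa')|\le C\Big\|\int_0^\cdot\kappa\Big\|_\infty\Big\|\int_0^\cdot\kappa'\Big\|_\infty\quad(\kappa,\kappa'\in H).
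\end{equation}

A \emph{drift} of a law $\bP$ of $(x_0,\omega)$ is a nonanticipative functional $b(t,x_0,\omega)$ such that $\omega-\int_0^\cdot b\,dt$ is a $\bP$-Brownian motion on $[0,t_f)$ in the filtration of $(x_0,\omega)$. It is unique up to null sets. We use two classical facts~\cite{Fo,Le}, \cite[Chapter~7]{LS}. First, suppose $\bP=L\cdot(\mu_0\otimes\bR)$ has first marginal $\mu_0$ and finite relative entropy. Then it has a drift, and
\begin{equation}\label{eq:follmer}
L_t=\exp\Big(\int_0^tb\,d\omega-\frac12\int_0^t|b|^2ds\Big)\quad\bP\text{-a.s.},\qquad
\KL(\bP\|\mu_0\otimes\bR)=\frac12\E_\bP\int_0^{t_f}|b|^2dt .
\end{equation}
Second, for any control define the \emph{total input}
\[
Y(t)=W(t)+\epsilon^{-1/2}\int_0^tu(s)\,ds .
\]
Then the law of $(x_0,Y)$ has finite relative entropy, and its drift is $\epsilon^{-1/2}\E[u(t)\,|\,x_0,Y|_{[0,t]}]$. Since~\eqref{eq:ens} is the passive equation driven by $Y$, we also have $x(t_f)=F(x_0,Y)$.

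\begin{proposition}\label{prop:weak}
Suppose that Problem~1 is feasible. Among the laws $\bP\ll\mu_0\otimes\bR$ with $x_0\sim\mu_0$ and $F\sim\mu_f$, exactly one, $\bP^*$, has minimal relative entropy. Its density has the form $L=\ell(x_0,F)$. Let $b^*$ be its drift. The minimum in Problem~1 is attained and equals $\epsilon\KL(\bP^*\|\mu_0\otimes\bR)$. A control is optimal if and only if $(x_0,Y)\sim\bP^*$ and $u(t)=\sqrt\epsilon\,b^*(t,x_0,Y)$.
\end{proposition}

\begin{proof}
These laws form a convex set that is closed in total variation and contains a law of finite entropy. So the minimizer exists and is unique~\cite[Theorem~2.1]{Cs}. Replacing a density by its conditional expectation given $(x_0,F)$ preserves the constraints and does not increase the entropy. Hence $L=\ell(x_0,F)$. By the two facts above and Jensen's inequality, the cost of a control is at least the entropy of the law of $(x_0,Y)$, with equality exactly when $u$ is the drift of that law. The lower bound is attained under $\bP^*$ by $u=b^*$ and $W=\omega-\int_0^\cdot b^*dt$.
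\end{proof}

It remains to decide whether the solution of
\begin{equation}\label{eq:sde}
dY(t)=b^*(t,x_0,Y)\,dt+dW(t),\qquad (x_0,Y)\sim\bP^*,
\end{equation}
is a function of $(x_0,W)$. For $\kappa\in H$ and $\eta>0$, let $|\kappa|_\eta$ be the supremum of $|\kappa\one_I|$ over the intervals $I$ of length at most $\eta$. This is a norm, $|\kappa|_\eta\le|\kappa|$, and $|\kappa|_\eta\to0$ as $\eta\to0$. Call $\Lambda\in L^1(\bR)$ \emph{regular} if there are $\Lambda^j\in\DD^{1,1}$ with
\begin{equation}\label{eq:regular}
\Lambda^j\to\Lambda\ \text{ in }L^1(\bR),\qquad \lim_{\eta\to0}\,\liminf_{j\to\infty}\E_\bR|D\Lambda^j|_\eta=0 .
\end{equation}
Every element of $\DD^{1,1}$ is regular, by dominated convergence. The extra generality is needed for barriers.

\begin{proposition}\label{prop:strong}
If $L_t(x_0,\cdot)$ is regular for $\mu_0$-a.e.\ $x_0$ and every $t<t_f$, then Problem~1 has a unique feedforward solution.
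\end{proposition}

\begin{proof}
Let $Y$ and $Y'$ solve~\eqref{eq:sde} on one filtered space, with the same $(x_0,W)$. We show that $Y=Y'$. By conditioning we may fix $x_0$.

\emph{Step 1: localization.} Fix $T<t_f$ and $N>0$. Put $b^0=b^*(\cdot,x_0,Y)$ and $b^1=b^*(\cdot,x_0,Y')$, and let
\[
\zeta=T\wedge\inf\Big\{t:\sum_{i=0,1}\Big(\Big|\int_0^tb^i\,dW\Big|+\int_0^t|b^i|^2ds\Big)\ge N\Big\}.
\]
Redefine $b^0$ and $b^1$ to be zero after $\zeta$. For $a\in[0,1]$ put $b^a=(1-a)b^0+ab^1$ and $Y^a=W+\int_0^\cdot b^adt$. By Girsanov's theorem, $Y^a$ is a Brownian motion in the given filtration under the measure with density $\exp(-\int b^adW-\frac12\int|b^a|^2dt)\ge e^{-N}$. Optional stopping under this measure gives
\begin{equation}\label{eq:stop}
\E|\Lambda_\tau(Y^a)|\le e^N\,\E_\bR|\Lambda|
\end{equation}
for every $\Lambda\in L^1(\bR)$ and every stopping time $\tau\le T$.

Let $\kappa=b^1-b^0$, $M=\int_0^\cdot\kappa\,dW$ and $\tau_0=\inf\{t:\langle M\rangle_t>0\}$. For $r,\eta>0$ take
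\[
\tau=\zeta\wedge(\tau_0+\eta)\wedge\inf\{t:\langle M\rangle_t\ge r^2\}.
\]
Then $\kappa\one_{[0,\tau]}$ has norm at most $r$ and vanishes a.e.\ outside an interval of length $\eta$.

\emph{Step 2: the two likelihoods are close.} Let $\Lambda$ be smooth and cylindrical, with bounded derivatives. Then $\Lambda_t(\omega)$ is the average of $\Lambda$ over Brownian continuations of $\omega|_{[0,t]}$. Differentiating this average pathwise gives
\[
|\partial_a\Lambda_\tau(Y^a)|\le r\,\big(|D\Lambda|_\eta\big)_\tau(Y^a).
\]
Integrating in $a$ and using~\eqref{eq:stop}, we get
\[
\E|\Lambda_\tau(Y^1)-\Lambda_\tau(Y^0)|\le e^Nr\,\E_\bR|D\Lambda|_\eta .
\]
By~\eqref{eq:stop}, the left side is continuous in $\Lambda\in L^1(\bR)$. So the bound extends to $\DD^{1,1}$. Applying it to the approximants of $L_T$ yields
\begin{equation}\label{eq:close}
\E|L_\tau(Y^1)-L_\tau(Y^0)|\le r\,c_0(\eta),
\end{equation}
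where $c_0(\eta)$ does not depend on $r$ and tends to $0$ with $\eta$.

\emph{Step 3: the two drifts agree.} By~\eqref{eq:follmer}, $L_\tau(Y^i)\ge e^{-N}$ for $i=0,1$, and
\[
\log L_\tau(Y^1)-\log L_\tau(Y^0)=M_\tau+\frac12\int_0^\tau\kappa\cdot(b^0+b^1)\,dt .
\]
Hence~\eqref{eq:close} gives $\E|M_\tau|\le r\,c(\eta)$, where $c(\eta)=e^Nc_0(\eta)+\frac12\E|b^0+b^1|_\eta\to0$ as $\eta\to0$. Since $\langle M\rangle_\tau\le r^2$, we have $\E M_\tau^4\le Cr^4$ with an absolute constant $C$. H\"older's inequality now gives
\[
r^2\,\mathbb P(\langle M\rangle_\tau=r^2)\le\E M_\tau^2\le(\E|M_\tau|)^{2/3}(\E M_\tau^4)^{1/3}\le Cr^2c(\eta)^{2/3}.
\]
On $\{\langle M\rangle_\zeta>0\}$ we have $\langle M\rangle_\tau=r^2$ for all small $r$. Letting $r\to0$ and then $\eta\to0$ shows that this event is null. So $Y=Y'$ on $[0,\zeta]$. Letting $N\to\infty$ and $T\uparrow t_f$ gives $Y=Y'$.

\emph{Step 4: conclusion.} Take two copies of the weak solution of~\eqref{eq:sde} that are conditionally independent given $(x_0,W)$. As in the Yamada--Watanabe theorem~\cite[Section~5.3.D]{KS}, $W$ remains a Brownian motion in their joint filtration. Both copies have law $\bP^*$, so they coincide. Hence $Y=\Theta(x_0,W)$ for an adapted map $\Theta$. By Proposition~\ref{prop:weak}, this map defines an optimal control on any space carrying $(x_0,W)$. Every optimal control gives the same joint law to $(x_0,W,Y)$, and so satisfies $Y=\Theta(x_0,W)$.
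\end{proof}

\section{Bridges Pinned at a Point}\label{sec:dirac}

In this section $\epsilon=1$ and $x_0$ is fixed. We construct a weight that represents both the derivative of $L_t$ and the drifts of the pinned laws $\bR(\,\cdot\,|F=x_f)$.

Fix $t<t_f$. Write $D^-=\one_{[0,t]}D$, $D^+=\one_{(t,t_f]}D$, $G=G_{t_f,t}$ and $\Gamma=\Gamma_t$. By~\eqref{eq:reg}, $G_{ij}=\langle D^+F_i,D^+F_j\rangle$. On $\{\Gamma<\infty\}$, let $G^{ij}$ be the entries of $G^{-1}$ and put $v_i=\sum_jG^{ij}D^+F_j$. Then
\[
\langle v_i,DF_j\rangle=\one_{\{i=j\}},\qquad \sum_i|v_i|^2=\Gamma,\qquad 1\le\Gamma^{1/2}|DF|,
\]
and $\Pi=\sum_iv_i\otimes D^+F_i$ is an orthogonal projection of rank $d$. Define
\begin{align}
\beta_i&=\sum_jG^{ij}\big(\delta(D^+F_j)+\tr(\Pi D^2F_j)\big)+\sum_jD^2F_j(v_i,v_j),\notag\\
K_t&=\sum_i\big(\beta_i\,D^-F_i-\one_{[0,t]}D^2F_i\,v_i\big)\in H,\label{eq:K}\\
Z_t&=|DF|\big(|G^{-1}\delta(D^+F)|+\Gamma\|D^2F\|\big),\notag
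\end{align}
where $\|\cdot\|$ is the operator norm. Then $|K_t|\le CZ_t$. On $\{\Gamma=\infty\}$ put $K_t=v_i=0$ and $Z_t=\infty$. For a differentiable functional $\chi$, let
\[
\mathcal D\chi=D^-\chi-\sum_i\langle D\chi,v_i\rangle D^-F_i .
\]

\begin{proposition}\label{prop:pinned}
Let $\bQ=L\cdot\bR$, with $L=\ell(F)$, be a probability of finite entropy. Suppose that $\E_\bQ Z_t<\infty$ for every $t<t_f$. Then $L_t\in\DD^{1,1}$ for every $t<t_f$. For almost every $x_f$ under the $\bQ$-law of $F$, the pinned law $\bR(\,\cdot\,|F=x_f)$ has a drift $b(s|x_f)$. These drifts and the drift $b$ of $\bQ$ satisfy
\begin{equation}\label{eq:bismut}
b(s|x_f)=\E_\bR[K_t(s)\,|\,\cF_s,F=x_f],\qquad b(s)=\E_\bQ[K_t(s)\,|\,\cF_s]\qquad\text{for a.e. }s<t .
\end{equation}
\end{proposition}

The proof rests on an integration by parts in the future increments only.

\begin{lemma}\label{lem:ibp}
Let $\chi\in\bigcap_q\DD^{1,q}$ take values in $[0,1]$ and vanish on $\{\Gamma>N\}$ for some $N$. Let $\phi$ be Borel, with $\E_\bR\big[|\phi(F)|(\chi+\chi|K_t|+|\mathcal D\chi|)\big]<\infty$. Then $\Lambda=\E_\bR[\chi\phi(F)|\cF_t]$ belongs to $\DD^{1,1}$, and
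\begin{equation}\label{eq:ibp}
D\Lambda=\E_\bR\big[\phi(F)(\chi K_t+\mathcal D\chi)\,\big|\,\cF_t\big].
\end{equation}
\end{lemma}

\begin{proof}
On $\{\Gamma\le N\}$, $G^{-1}$ agrees with a smooth function of $G$ that is bounded together with its derivative. Outside this set $\chi$ and $D\chi$ vanish a.s. Hence $\chi G^{-1}\in\bigcap_q\DD^{1,q}$, and $\chi K_t$ and $\mathcal D\chi$ have all moments. Differentiating the inverse in a direction $w\in H$ gives
\begin{equation}\label{eq:dinv}
\langle DG^{ij},w\rangle=-\sum_a\big(G^{ia}D^2F_a(w,v_j)+G^{ja}D^2F_a(w,v_i)\big).
\end{equation}
Taking $w=D^+F_j$ and summing over $j$ shows that
\[
\beta_i=\sum_j\big(G^{ij}\delta(D^+F_j)-\langle DG^{ij},D^+F_j\rangle\big).
\]

First let $\phi\in C^1_c$. For $\kappa\in H$ supported in $[0,t]$, put $w=\chi\sum_i\langle DF_i,\kappa\rangle v_i\in\DD^{1,2}(H)$. The chain rule gives $\chi\langle D(\phi(F)),\kappa\rangle=\langle D(\phi(F)),w\rangle$, so
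\[
\langle D\Lambda,\kappa\rangle=\E_\bR\big[\phi(F)\langle D\chi,\kappa\rangle+\langle D(\phi(F)),w\rangle\,\big|\,\cF_t\big].
\]
The field $w$ is supported in $(t,t_f]$, and so is orthogonal to the derivative of every smooth $\cF_t$-measurable functional. By duality we may therefore replace $\langle D(\phi(F)),w\rangle$ by $\phi(F)\delta(w)$. The product rule for $\delta$ gives
\[
\delta(w)=\sum_i\big(\chi\beta_i\langle DF_i,\kappa\rangle-\chi D^2F_i(\kappa,v_i)-\langle D\chi,v_i\rangle\langle DF_i,\kappa\rangle\big).
\]
This proves~\eqref{eq:ibp}, both sides of which vanish after time $t$.

For general $\phi$, approximate it by $C_c^1$ functions in $L^1$ of the image under $F$ of the finite measure $(\chi+\chi|K_t|+|\mathcal D\chi|)\cdot\bR$. Then $\Lambda$ and the right side of~\eqref{eq:ibp} both converge in $L^1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pinned}]
Let $\chi_N=\chi_0(\Gamma/N)$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. This is a smooth function of $G$ with bounded derivative. By~\eqref{eq:dinv}, $|D\Gamma|\le C\Gamma^{3/2}\|D^2F\|$, and hence
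\[
|\mathcal D\chi_N|\le C\Gamma^{1/2}|DF|\,|D\chi_N|\le CZ_t\one_{\{N\le\Gamma\le2N\}} .
\]
Apply Lemma~\ref{lem:ibp} with $\chi_N$ and $\phi=\psi\ell$, where $\psi$ is bounded and Borel. Letting $N\to\infty$, dominated convergence gives
\[
\Lambda:=\E_\bR[\psi(F)L|\cF_t]\in\DD^{1,1},\qquad D\Lambda=\E_\bR[\psi(F)LK_t|\cF_t].
\]
The choice $\psi=1$ shows that $L_t\in\DD^{1,1}$.

Let $s_1<s_2\le t$, and let $\Theta$ be a bounded smooth cylindrical $\cF_{s_1}$-measurable functional. Gaussian integration by parts, applied to $\Lambda\Theta$ on $[s_1,s_2]$, gives
\begin{equation}\label{eq:mart}
\E_\bQ\Big[\psi(F)\,\Theta\Big(\omega(s_2)-\omega(s_1)-\int_{s_1}^{s_2}K_t(s)\,ds\Big)\Big]=0 .
\end{equation}
All terms are integrable, since finite entropy implies $\E_\bQ\|\omega\|_\infty<\infty$.

The laws $\bQ$ and $\bR$ have the same conditional laws given $F$, for $\bQ$-almost every value of $F$. Define $b(s|x_f)$ by~\eqref{eq:bismut}. A jointly measurable version is obtained by conditioning, under $ds\otimes\bQ$, on $F$ and the predictable $\sigma$-field. Use~\eqref{eq:mart} for a countable determining family of $(\Theta,s_1,s_2)$. For almost every $x_f$, it shows that $\omega-\int_0^\cdot b(s|x_f)ds$ is a martingale on $[0,t]$ under the pinned law. Its quadratic variation is that of $\omega$, so it is a Brownian motion. Uniqueness of the drift makes the definitions for different $t$ consistent. The same argument with $\psi=1$ identifies $b$.
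\end{proof}

The next lemma reduces the hypothesis on $Z_t$ to one on the Gramian alone. We use the convention $0\cdot\infty=0$.

\begin{lemma}\label{lem:int}
Let $\bQ=L\cdot\bR$ be any probability of finite entropy, and suppose that $\E_\bR[(L\Gamma_t)^p]<\infty$. If $p>1$, or if $p=1$ and the channel is additive, then $\E_\bQ Z_t<\infty$.
\end{lemma}

\begin{proof}
We have $Z_t\le\Gamma\,|DF|(|\delta(D^+F)|+\|D^2F\|)$. The factor multiplying $\Gamma$ has all moments under $\bR$, by~\eqref{eq:reg} and Meyer's inequalities. H\"older's inequality settles the case $p>1$.

Let the channel be additive and $\E_\bQ\Gamma<\infty$. Now $|DF|$ and $\|D^2F\|$ are bounded, so only $G^{-1}\delta(D^+F)$ has to be estimated. For a path $\omega$, let $\omega^N$ be its linear interpolation on the partition of $[t,t_f]$ into $N$ equal intervals. Let $(e_\alpha)$ be an orthonormal basis of the step functions on this partition, and $P_N$ the projection onto them. Then
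\[
\delta(P_NDF_j)=\int_t^{t_f}D_sF_j\cdot\dot\omega^N(s)\,ds-\sum_\alpha D^2F_j(e_\alpha,e_\alpha).
\]
The last sum is the mean of $D^2F_j(\dot{\tilde\omega}^N,\dot{\tilde\omega}^N)$ over an independent Brownian path $\tilde\omega$. By~\eqref{eq:add} it is bounded uniformly in $N$. As $N\to\infty$, the left side converges in $L^2(\bR)$ to $\delta(D^+F_j)$. The integral converges to a Stieltjes integral, because $s\mapsto D_sF_j$ is Lipschitz. Therefore
\begin{equation}\label{eq:stieltjes}
|G^{-1}\delta(D^+F)|\le\sum_i\Big|\int_t^{t_f}v_i\,d\omega\Big|+C\Gamma .
\end{equation}

Under $\bQ$ write $\omega=W+\int_0^\cdot b\,ds$, and let $[W]$ be the $\frac13$-H\"older seminorm of the Brownian motion $W$. We have $|v_i|\le\Gamma^{1/2}$, and $v_i$ is $C\Gamma$-Lipschitz on $(t,t_f]$. Split $W=W^N+(W-W^N)$ and integrate the second part by parts. For every $N$ this gives, pathwise,
\[
\Big|\int_t^{t_f}v_i\,d\omega\Big|\le\Gamma^{1/2}|b|+C[W]\big(\Gamma^{1/2}N^{2/3}+\Gamma N^{-1/3}\big).
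\]
Since $\Gamma\ge|DF|^{-2}$ is bounded below, the choice $N=\lceil\Gamma^{1/2}\rceil$ bounds the right side by
\[
\Gamma^{1/2}|b|+C[W]\Gamma^{5/6}\le C\big(\Gamma+|b|^2+[W]^6\big).
\]
This is $\bQ$-integrable by~\eqref{eq:follmer}, and~\eqref{eq:stieltjes} completes the proof.
\end{proof}

\section{General Marginals}\label{sec:general}

Let $u^*(t|x_0,x_f)$ be $\sqrt\epsilon$ times the drift of $\bR(\,\cdot\,|F(x_0,\cdot)=x_f)$, when this drift exists. We call it the \emph{pinned control}. Let $\hat q(dx_f|x_0,t)=\bR(F(x_0,\cdot)\in dx_f\,|\,\cF_t)$ be the passive prediction of the final average. Both are nonanticipative functionals of the input path.

\begin{theorem}\label{thm:main}
Suppose that Problem~1 is feasible, and let $L=\ell(x_0,F)$ be as in Proposition~\ref{prop:weak}. Assume that, for $\mu_0$-a.e.\ $x_0$,
\begin{equation}\label{eq:hyp}
\E_\bR\big[(L\,\tr G_{t_f,t}^{-1})^p\big]<\infty\qquad\text{for every }t<t_f,
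\end{equation}
where either $p>1$, or $p=1$ and the channel is additive. Then Problem~1 has a unique feedforward solution $u^*$. The pinned controls exist for $\bP^*$-almost every pair of endpoints, and for a.e.\ $t$, almost surely,
\begin{equation}\label{eq:mix}
u^*(t)=\int_{\R^d}u^*(t|x_0,x_f)\,p^*(dx_f|x_0,t),\qquad
p^*(dx_f|x_0,t)=\frac{\ell(x_0,x_f)\,\hat q(dx_f|x_0,t)}{\int\ell(x_0,y)\,\hat q(dy|x_0,t)} .
\end{equation}
The integral converges absolutely, and all functionals are evaluated along the total input $Y=W+\epsilon^{-1/2}\int_0^\cdot u^*ds$.
\end{theorem}

\begin{remark}\label{rem:linear}
We first compare this with the linear case of~\cite{AC24}. There $\Gamma_t$ is a finite constant and $\E_\bR L=1$, so~\eqref{eq:hyp} holds with $p=1$ for all feasible marginals. The passive endpoint density is positive, so $\ell$ is a function of $x_0$ times the Schr\"odinger potential $\phi_f(x_f)$~\cite[Theorem~2.1]{Nutz}. The first factor cancels in~\eqref{eq:mix}. Put
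\[
z(t)=\Big(\int_0^1e^{A(\theta)t_f}d\theta\Big)x_0+\int_0^t\Phi(t_f,s)\big(u(s)\,ds+\sqrt\epsilon\,dW(s)\big).
\]
Gaussian conditioning gives
\[
\hat q(\cdot|x_0,t)=\mathcal N(z(t),\epsilon G_{t_f,t}),\qquad
u^*(t|x_0,x_f)=\Phi(t_f,t)^\T G_{t_f,t}^{-1}(x_f-z(t)).
\]
So~\eqref{eq:mix} is the representation of~\cite[Theorem~4.1]{AC24}, with one correction. In that statement $\hat q$ is computed with $u=0$, and each pinned control is computed along its own closed loop. Both must be computed along the optimal input. For instance, let $A=0$, $B=\epsilon=t_f=1$, and let $\mu_f$ be the passive final law. Then $u^*=0$, whereas the formula of~\cite{AC24}, read literally, gives $-\int_0^t\frac{s}{1-s}dW(s)$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\mu_0$-a.e.\ $x_0$, the law $\bQ=\bP^*(\,\cdot\,|x_0)=L\cdot\bR$ has finite entropy. Lemma~\ref{lem:int} gives $\E_\bQ Z_t<\infty$ for all $t<t_f$. By Proposition~\ref{prop:pinned}, the pinned controls exist and $L_t\in\DD^{1,1}$. Proposition~\ref{prop:strong} then gives the unique feedforward solution.

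By~\eqref{eq:bismut} and the tower property, for a.e.\ $s$ the variable $b(s|F)$ is $\bQ$-integrable and $b^*(s)=\E_\bQ[b(s|F)\,|\,\cF_s]$. By Bayes' formula, the $\bQ$-law of $F$ given $\cF_s$ is $p^*(\cdot|x_0,s)$. This proves~\eqref{eq:mix}.
\end{proof}

We now add a barrier. Let $S(x_0,\omega)$ be a real Borel functional that is Lipschitz in $\omega$ for the uniform norm. For an additive channel and a Lipschitz function $g$, one may take
\begin{equation}\label{eq:barriers}
S=\sup_t\operatorname*{ess\,sup}_\theta g(X(t,\theta))\qquad\text{or}\qquad S=\sup_t g\Big(\int_0^1X(t,\theta)\,d\theta\Big).
\end{equation}
The first confines the members of the ensemble and the second confines their average. No convexity is required. \textbf{Problem 2} is Problem~1 with the additional constraint $S(x_0,Y)\le c$ a.s. Let $V(c)\in[0,\infty]$ be its value.

\begin{theorem}\label{thm:barrier}
Suppose that the channel is additive and that $\Gamma_t$ is bounded in $(x_0,\omega)$ for each $t<t_f$. Then Problem~2 has a unique feedforward solution at every level $c$ such that
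\begin{equation}\label{eq:slope}
V(c)<\infty,\qquad\liminf_{a\downarrow0}\frac{V(c-a)-V(c)}{a}<\infty .
\end{equation}
In particular, this holds for Lebesgue-a.e.\ $c$ with $V(c)<\infty$.
\end{theorem}

\begin{proof}
The last assertion holds because $V$ is nonincreasing. The proof of Proposition~\ref{prop:weak} applies to Problem~2 if we condition on $(x_0,F,\one_{\{S\le c\}})$. It gives an optimal law $\bP_c$ with density $L=\ell(x_0,F)\one_{\{S\le c\}}$, and the same characterization of optimal controls. Proposition~\ref{prop:strong} used only that characterization. So it suffices to show that $L_t$ is regular.

We first bound the mass near the barrier. When $V(c-a)<\infty$, the law $\bP_{c-a}$ satisfies the constraints at level $c$. Csisz\'ar's inequality for entropy minimizers over convex sets~\cite[Theorem~2.2]{Cs} gives the first step in
\[
V(c-a)-V(c)\ge\KL(\bP_{c-a}\|\bP_c)\ge-\log\bP_c(S\le c-a)\ge\bP_c(S>c-a).
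\]
Write $\bQ=\bP_c(\,\cdot\,|x_0)$. By~\eqref{eq:slope} and Fatou's lemma, for $\mu_0$-a.e.\ $x_0$ there are $a_j\downarrow0$ and $C<\infty$ with
\begin{equation}\label{eq:layer}
\bQ(S>c-a_j)\le Ca_j .
\end{equation}

Fix such an $x_0$ and $t<t_f$. Put $\chi_j=\min\{1,(c-S)^+/a_j\}$ and $\Lambda^j=\E_\bR[\chi_j\ell(x_0,F)|\cF_t]$. By~\eqref{eq:layer}, $\Lambda^j\to L_t$ in $L^1(\bR)$. Since $S$ is Lipschitz for the uniform norm, it lies in every $\DD^{1,q}$ and $|D_sS|\le C$. Also $|D_sF|\le C$ and $|v_i|\le C$. Hence
\[
|\mathcal D\chi_j|_\eta\le C\sqrt\eta\;a_j^{-1}\one_{\{c-a_j<S<c\}} .
\]
Lemma~\ref{lem:int} gives $\E_\bQ|K_t|<\infty$, so Lemma~\ref{lem:ibp} applies. Together with~\eqref{eq:layer} it yields $\Lambda^j\in\DD^{1,1}$ and
\[
\E_\bR|D\Lambda^j|_\eta\le\E_\bQ|K_t|_\eta+C\sqrt\eta .
\]
The right side does not depend on $j$ and tends to $0$ with $\eta$. This is~\eqref{eq:regular}.
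\end{proof}

\begin{remark}
Theorem~12 of the arXiv version of~\cite{U14} states that conditioning Wiener measure on a nontrivial convex set never gives a strong solution. This would conflict with Theorem~\ref{thm:barrier}, but it cannot hold in that generality. For the set $\{\omega(t_f)>0\}$ in dimension one, the drift is a Lipschitz function of $\omega(t)$ on each interval $[0,T]$ with $T<t_f$, so the solution is strong.
\end{remark}

\section{Examples}\label{sec:ex}

The following condition involves only the ensemble, and it removes the need to know $L$.

\begin{proposition}\label{prop:feas}
Let the channel be additive. Suppose that for each $t<t_f$ there is a deterministic $\Psi\in L^2([t,t_f];\R^{m\times d})$ such that the matrix $\int_t^{t_f}\Phi(t_f,s)\Psi(s)ds$ has an inverse bounded uniformly in $(x_0,\omega)$. Then $\Gamma_t$ is bounded for each $t<t_f$, so Theorems~\ref{thm:main} and~\ref{thm:barrier} apply to all feasible marginals. If $\mu_0$ and $\mu_f$ have finite second moments, Problem~1 is feasible if and only if $\mu_f$ has a density $\rho_f$ with $\int\rho_f\log^+\rho_f<\infty$.
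\end{proposition}

\begin{proof}
For a unit vector $y$ we have $C^{-1}\le|y^\T\int\Phi\Psi|\le(y^\T G_{t_f,t}y)^{1/2}\|\Psi\|_{L^2}$. So $\Gamma_t$ is bounded.

Take $t=0$. The columns of $\Psi$ are linearly independent, so we may assume them orthonormal in $H$. Write $\omega=\omega^\perp+\int_0^\cdot\Psi\zeta\,ds$, where $\zeta$ has the standard Gaussian density $\gamma$ on $\R^d$ and is independent of $\omega^\perp$. Given $(x_0,\omega^\perp)$, the map $U:\zeta\mapsto F$ is $C^1$ with Jacobian $\int\Phi\Psi$. This Jacobian and its inverse are bounded, so $U$ is a bi-Lipschitz diffeomorphism by Hadamard's theorem. Thus $F(x_0,\cdot)$ has the density
\begin{equation}\label{eq:dens}
q(x_0,y)=\E_\bR\big[\gamma(U^{-1}y)\,|\det\nabla U^{-1}(y)|\big].
\end{equation}
By~\eqref{eq:add}, $|U^{-1}y|\le C(1+|y|+|x_0|+\|\omega^\perp\|_\infty)$. Hence $C^{-1}e^{-C(|x_0|^2+|y|^2)}\le q\le C$.

If $\int\rho_f\log^+\rho_f<\infty$, the law with density $\rho_f(F)/q(x_0,F)$ satisfies the constraints, and the lower bound shows that it has finite entropy. Its drift is then an admissible control. Conversely, feasibility implies that $\mu_f$ has finite entropy relative to the passive final law, whose density is bounded. This gives $\int\rho_f\log^+\rho_f<\infty$.
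\end{proof}

If, in addition, the marginals are feasible and compactly supported, then $V(c)<\infty$ for all large $c$ for the barriers~\eqref{eq:barriers}. Indeed, restricting~\eqref{eq:dens} to $\|\omega^\perp\|_\infty\le1$ bounds the density of $F$ on the event $\{S\le c\}$ from below on the supports.

\begin{example}
For the linear ensembles of~\cite{AC24}, take $\Psi=\Phi^\T$.
\end{example}

\begin{example}
Let $h=X=(z_1,\dots,z_k)$ with $z_i\in\R^r$, and consider the strict-feedback ensemble
\begin{align*}
dz_i&=\big(z_{i+1}+f_i(t,z_1,\dots,z_i,\theta)\big)dt\qquad(i<k),\\
dz_k&=f_k(t,X,\theta)\,dt+B_0(\theta)\big(u\,dt+\sqrt\epsilon\,dW\big).
\end{align*}
Assume that $\bar B_0=\int_0^1B_0(\theta)d\theta$ has rank $r$. The nonlinearities need not be small. The case $k=2$, $r=1$ includes pendula with unknown length, damping and gain.

The linearization is block lower Hessenberg, with identity blocks above the diagonal. By the Peano--Baker series, the $i$th block of $\Phi(t_f,t_f-s)$ is $\frac{s^{k-i}}{(k-i)!}\bar B_0+O(s^{k-i+1})$, uniformly in $(x_0,\omega)$. Let $\Phi_0(s)$ be the matrix of leading terms and $\Delta_\eta=\operatorname{diag}(\eta^{k-i}I_r)$. Take $\Psi(t_f-\eta s)=\Phi_0(s)^\T$ for $s\in[0,1]$, and $\Psi=0$ elsewhere. Then
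\[
\int\Phi\Psi=\eta\,\Delta_\eta\Big(\int_0^1\Phi_0\Phi_0^\T ds+O(\eta)\Big).
\]
The last integral is positive definite, because the monomials are independent and $\bar B_0$ has rank $r$. So Proposition~\ref{prop:feas} applies, with $\eta<t_f-t$ small.
\end{example}

\begin{example}
Let $h=X$ and let $B=B(X,\theta)$ depend on the state. Suppose that $\bar B=\int_0^1B(X(t_f,\theta),\theta)d\theta$ satisfies $\bar B\bar B^\T\ge\lambda I$ for a constant $\lambda>0$. For $\eta\le t_f-t$,
\[
\lambda_{\min}(G_{t_f,t})\ge\frac{\lambda\eta}2-\int_{t_f-\eta}^{t_f}|\Phi(t_f,s)-\bar B|^2ds .
\]
By the usual moment bounds for the flow, the integral is $O(\eta^2)$ in every $L^q(\bR)$. Thus $\bR(\lambda_{\min}(G_{t_f,t})<\lambda\eta/4)=O(\eta^q)$ for all $q$, and $\Gamma_t$ has all moments. Theorem~\ref{thm:main} therefore applies whenever there is $r>1$ such that $L(x_0,\cdot)\in L^r(\bR)$ for a.e.\ $x_0$.
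\end{example}

\section{Sharpness of the Exponent}\label{sec:sharp}

\begin{theorem}\label{thm:sharp}
There are a time-varying ensemble with an additive channel and $h=X$, and a target $\mu_f$ with a density, such that for $\mu_0=\delta_0$:
\begin{enumerate}
\item Problem~1 is feasible and $\frac12\le L\le\frac32$;
\item every $G_{t_f,t}$, $t<t_f$, is a.s.\ invertible, and~\eqref{eq:hyp} holds for every $0<p<1$;
\item no feedforward control attains the minimum in Problem~1.
\end{enumerate}
\end{theorem}

On a rare event $A_k$, the final average will carry information about two consecutive early increments of the input, and the target will correlate them. The optimal control then passes a random sign along infinitely many intervals accumulating at time zero.

\begin{proof}
Let $t_f=\epsilon=1$, $m=13$ and $n=d=10$. Indices $k$ run over $k\ge k_0$, where $k_0\ge2$ is chosen large. Constants do not depend on $k$. We repeatedly use the following fact: if $g$ is standard Gaussian, the density of $g/a$ modulo a fixed period is bounded uniformly in $a\in(0,1]$.

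\emph{Step 1: the ensemble.} For an interval $I$, let $e_I$ be the tent function on $I$ with $L^2$ norm one. Put $I_k=[2^{-k-1},2^{-k}]$ and $J_k=[1-2^{1-k},1-2^{-k}]$, and define
\begin{gather*}
g_k=\int e_{I_k}d\omega^1,\qquad\xi=\int e_{[1/4,1/2]}\,d\omega^1,\\
(\gamma_k,\gamma_k')=\int e_{J_k}d(\omega^2,\dots,\omega^5)\in\R^2\times\R^2,\qquad
(\nu,\nu')=\int e_{[1/4,1]}\,d(\omega^6,\dots,\omega^{13})\in\R\times\R^7 .
\end{gather*}
These are independent standard Gaussian variables under $\bR$. Set
\[
c_k=2^{-7k},\qquad a_k=e^{-k^2/2-10k},\qquad r_k^2=2^{-k}a_{k+1}.
\]
Choose smooth functions $\chi,\bar\chi:\R\to[0,1]$ with $\chi=1$ on $[-\frac14,\frac14]$, $\chi=0$ off $[-\frac12,\frac12]$, $\bar\chi=1$ on $(-\infty,\frac14]$ and $\bar\chi=0$ on $[\frac12,\infty)$. Choose an odd $\vartheta\in C_c^\infty$ with $\vartheta(g)=g$ for $|g|\le1$. Put
\[
\vartheta_k(g)=k\vartheta(g/k),\qquad j_k(\gamma)=c_kr_k^2\big(\sin(\gamma^1/r_k)+\sin(\gamma^2/r_k)\big).
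\]
For $\zeta_k=(\xi,g_k,g_{k+1},\gamma_k,\gamma_k')\in\R^7$, let
\[
U_k(\zeta_k)=\bar\chi(\xi-k)\big(j_k(\gamma_k),\,j_k(\gamma_k'),\,0\big)+c_k\chi(\xi-k)\big(0,\,\vartheta_k(g_{k+1}),\,\vartheta_k(g_k)\big).
\]
The map $U_k:\R^7\to\R^3$ and its first two derivatives are $O(kc_k)$, and hence $O(4^{-3k})$. We claim that some ensemble has the passive final average
\begin{equation}\label{eq:F}
(F_1,F_2,F_3)=(\xi,0,\nu)+\sum_kU_k(\zeta_k),\qquad(F_4,\dots,F_{10})=\nu'.
\end{equation}

Write $\zeta_k=\int E_k\,d\omega$. The kernel $E_k$ vanishes on $[1-2^{-k},1]$ and has Lipschitz constant $O(2^{3k/2})$. Let $X=(y,z)\in\R^3\times\R^7$. For each $k$ and each sign, assign a parameter set of measure $2^{-k-1}$ to the passive dynamics
\[
dy=4^k\one_{[1-2^{-k},1]}(t)\,U_k(\pm4^kz)\,dt,\qquad dz=\pm4^{-k}E_k(t)\,d\omega .
\]
These coefficients satisfy the standing assumptions uniformly in $k$, and the channel is additive. The two signs together contribute $(U_k(\zeta_k),0)$ to the final average. On the remaining parameters, which have measure at least $\frac12$, take $f=0$ and choose $B(t)$ so that they contribute $(\xi,0,\nu,\nu')$. This proves the claim.

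\emph{Step 2: the Gramian.} Fix $t<1$. Let $k$ be the least index with $k\ge\xi$ and $J_k\subset[t,1]$, so that $\bar\chi(\xi-k)=1$. There are orthogonal directions supported in $[t,1]$ that move $\gamma_k$, $\gamma_k'$ and $(\nu,\nu')$ separately. They change only $F_1$, only $F_2$ and only $(F_3,\dots,F_{10})$, respectively. Bessel's inequality gives
\[
G_{1,t}\ge\operatorname{diag}\big(|\nabla j_k(\gamma_k)|^2,\ |\nabla j_k(\gamma'_k)|^2,\ c(t)I_8\big),\qquad c(t)>0 .
\]
Here $|\nabla j_k(\gamma)|^2=c_k^2r_k^2(\cos^2(\gamma^1/r_k)+\cos^2(\gamma^2/r_k))$ and $(c_kr_k)^{-2}\le e^{k^2/2+Ck}$. For $p<1$, the function $(\cos^2x+\cos^2y)^{-p}$ is integrable over a period. Conditioning on $\xi$, we obtain
\[
\E_\bR\Gamma_t^p\le C_{t,p}\Big(1+\sum_ke^{-(k-1)^2/2}\,e^{pk^2/2+Ck}\Big)<\infty\qquad(0<p<1).
\]
In particular the Gramians are a.s.\ invertible, and $F$ has a density~\cite[Theorem~2.1.2]{Nu}.

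\emph{Step 3: the target.} We have $|F_1-\xi|\le\frac1{16}$. So the event $A_k=\{|F_1-k|\le\frac18\}$ has probability $p_k\ge C^{-1}e^{-k^2/2}$. It depends only on $\xi$ and the $\gamma_i$. On $A_k$ we have $|\xi-k|<\frac14$, and therefore
\[
F_2=c_k\big(\vartheta_k(g_{k+1})+n_k\big),\qquad F_3=c_k\vartheta_k(g_k)+\nu,
\]
where $n_k=c_k^{-1}\sum_{i\ge k}j_i(\gamma_i')$ satisfies $|n_k|\le2^{2-k}a_{k+1}$. Let $s_k(g)=\sgn\sin\big(\pi g/(2a_{k+1})\big)$, and define
\[
\ell(y)=1+\sum_k\alpha_k\one_{\{|y_1-k|\le1/8\}}\,s_k(y_2/c_k)\sin y_3,\qquad\alpha_k=\frac{e^{1/2}a_k}{c_kp_k}.
\]
Since $\alpha_k\le C2^{7k}e^{-10k}$, we have $\frac12\le\ell\le\frac32$ when $k_0$ is large. Put $L=\ell(F)$. Integrating out $\xi$, $\nu$ and all $\gamma_i,\gamma_i'$ gives
\begin{equation}\label{eq:Lq}
L_{1/4}=1+\sum_ka_k\,\tilde\sigma_k\,\psi_k(g_k),
\end{equation}
where
\[
\psi_k(g)=c_k^{-1}\sin(c_k\vartheta_k(g)),\qquad
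\tilde\sigma_k=\E_\bR\big[s_k(\vartheta_k(g_{k+1})+n_k)\,\big|\,g_{k+1}\big].
\]
The function $\psi_k$ is odd and $O(k)$, so $\E_\bR L=1$. Let $\mu_f$ be the law of $F$ under $L\cdot\bR$. Only one density that is a function of $F$ gives $F$ this law, so Proposition~\ref{prop:weak} shows that $\bP^*=L\cdot\bR$. Assertions (1) and (2) follow.

\emph{Step 4: a recursion for signs.} Let $\sigma_k=s_k(g_{k+1})$, which equals $\pm1$ a.s. We have $\tilde\sigma_k=\sigma_k$ unless $|g_{k+1}|>k$ or $g_{k+1}/a_{k+1}$ is within $2^{2-k}$ of $2\mathbb Z$. Also $\psi_k'$ is uniformly bounded, and $|\psi_k'-1|\le c_k^2k^2$ on $[-k,k]$. For $t\le2^{-k}$, the terms of~\eqref{eq:Lq} with index less than $k$ have zero conditional mean given $\cF_t$. Hence
\begin{equation}\label{eq:errors}
\E_\bR|\tilde\sigma_k-\sigma_k|+\E_\bR|\psi_k'(g_k)-1|\le C2^{-k},\qquad|L_t-1|\le C2^{-k}\quad(t\le2^{-k}).
\end{equation}

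For $t\in I_k$, the terms with index greater than $k$ are already known, and so is $\tilde\sigma_k$. By the Clark--Ocone formula, the first component of $b^*$ on $I_k$ is
\[
a_k\,e_{I_k}(t)\,\tilde\sigma_k\,L_t^{-1}\,\E_\bR[\psi_k'(g_k)|\cF_t].
\]
Let $W=\omega-\int_0^\cdot b^*dt$ and $w_k=\int e_{I_k}dW^1$. Using~\eqref{eq:errors} and $\frac12\le L\le\frac32$, we find
\[
g_k=w_k+a_k(\sigma_k+\lambda_k),\qquad\E_{\bP^*}|\lambda_k|\le C2^{-k}.
\]
Outside an event of $\bP^*$-probability $C2^{-k/2}$, we have $|\lambda_k|\le2^{-k/2}<\operatorname{dist}(g_k/a_k,2\mathbb Z)$. Dropping $\lambda_k$ then does not change the sign of $\sin(\pi g_k/(2a_k))$. So, for $k>k_0$ and outside that event,
\begin{equation}\label{eq:rec}
\sigma_{k-1}=\sgn\sin\Big(\frac{\pi w_k}{2a_k}+\frac\pi2\sigma_k\Big)=\sigma_k\,\varepsilon_k,\qquad\varepsilon_k:=\sgn\cos\frac{\pi w_k}{2a_k}.
\end{equation}

\emph{Step 5: the noise does not determine the signs.} Choose $k_1\ge k_0$ so that the exceptional probabilities for $k>k_1$ sum to at most $\frac14$. By~\eqref{eq:rec}, for every $N>k_1$,
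\[
\bP^*\big(\sigma_{k_1}\ne\sigma_N\,\varepsilon_N\cdots\varepsilon_{k_1+1}\big)\le\tfrac14 .
\]
Let $\mathcal G_N$ be generated by the increments of $W$ after time $2^{-N-1}$. The $\varepsilon_k$ with $k\le N$ are $\mathcal G_N$-measurable. The sign $\sigma_N$ is $\cF_{2^{-N-1}}$-measurable, and hence independent of $\mathcal G_N$ under $\bP^*$. It has mean zero under $\bR$, so $|\E_{\bP^*}\sigma_N|\le C2^{-N}$ by~\eqref{eq:errors}. Therefore
\[
\E_{\bP^*}\big|\E_{\bP^*}[\sigma_{k_1}|\mathcal G_N]\big|\le\tfrac12+C2^{-N}.
\]
The $\mathcal G_N$ increase to the $\sigma$-field of $W$. If $\sigma_{k_1}$ were a function of $W$, the left side would tend to $1$. So $\omega$ is not a function of $W$ under $\bP^*$. By Proposition~\ref{prop:weak}, every optimal control gives $(Y,W)$ the law of $(\omega,W)$ under $\bP^*$. A feedforward control makes $Y$ a function of $W$, so it cannot be optimal.
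\end{proof}

\section{Conclusion and future work}\label{sec:concl}

The feedforward property and the representation by pinned controls extend from linear to nonlinear ensembles under a moment condition on the inverse averaged Gramian. Among time-varying ensembles with two bounded derivatives, the critical order of this moment is one. The condition is sharp over this class; we do not claim that it is necessary for an individual ensemble.

Three questions remain open. We do not know whether $p=1$ suffices for state-dependent channels, or whether time invariance or more smoothness lowers the critical order. We also do not know whether the exceptional levels in Theorem~\ref{thm:barrier} can be removed for smooth barriers.

\end{document}
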